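# Regression and White Noise Have the Same Minimax Risk, Even Where Le Cam Equivalence Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when results proved in the Gaussian white noise model remain true for regression with randomly placed samples. The usual justification is asymptotic equivalence in the sense of Le Cam, which calls for more than $d/2$ derivatives in dimension $d$. We show that, for every $d\ge3$, this equivalence is false on the function space of shallow ReLU networks. We then prove a replacement that requires no derivatives. For every design distribution and every convex class that is precompact in the uniform norm, the ratio of the minimax mean-squared errors of the two models tends to one. This holds for Gaussian noise, for other regular noise laws (with the inverse Fisher information in place of the variance), and for unknown noise of bounded variance. In the last case the comparison extends to entire risk functions and to every bounded estimand with values in a Hilbert space. It rests on an explicit formula that turns a white noise estimator into a regression estimator with the same mean and no larger variance.

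## I. Introduction

The basic idealization in nonparametric estimation is the *white noise model*. In this model an unknown function $f\in L^2(\Omega;P)$ is observed through
$$Y_t(g)=\langle f,g\rangle+t^{-1/2}\xi(g),\qquad g\in L^2(\Omega;P),\tag{1}$$
where $\xi$ is standard Gaussian white noise and $t$ is the *precision*. With $t=N/\sigma^2$, it stands in for the *regression model*
$$y_n=f(x_n)+\varepsilon_n,\qquad n=1,\dots,N,\tag{2}$$
where the design points are i.i.d. with law $P$ and the noise has variance $\sigma^2$. Exact minimax constants [6] and the theory of ridgelet shrinkage [5] were developed in (1). Such results are usually carried to (2) by *Le Cam equivalence* [2]–[4], which says that each model can simulate the other with vanishing error. For Sobolev balls in dimension $d$, the equivalence theorems assume smoothness greater than $d/2$.

The function spaces of neural networks do not meet this assumption. Parhi and Nowak [1] studied the second-order Radon-domain bounded variation space $\mathcal RBV^2$. They showed that shallow ReLU networks nearly attain its minimax rate $N^{-(d+3)/(2d+3)}$, while linear methods cannot beat $N^{-3/(d+3)}$. The second bound is proved in (1) and moved to (2) by an appeal to Le Cam equivalence. However, a ReLU neuron whose kink crosses the domain lies in the Sobolev space $H^s$ only for $s<3/2$, whatever the dimension.

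This paper asks what the white noise model says about regression over such rough classes. Our contributions are the following.

1. We show that Le Cam equivalence fails on balls of $\mathcal RBV^2$ for every $d\ge3$, even if the regression sample is enlarged by any constant factor (Theorem 1).

2. We give two exact, nonasymptotic conversions of estimators, one in each direction, that preserve the mean and do not increase the variance (Theorems 3 and 4). They assume no regularity of $f$ beyond boundedness.

3. We deduce that white noise and regression with unknown noise have the same attainable risk functions on every uniformly precompact class, up to a factor $1+o(1)$ in the sample size and a vanishing remainder. This covers squared error for every bounded Hilbert space-valued estimand (Theorem 6) and every bounded loss with a fixed number of actions (Theorem 8).

4. Our main result is that, on every convex and uniformly precompact class with more than one element,
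$$\frac{\text{minimax risk in regression}}{\text{minimax risk in white noise}}\longrightarrow1$$
(Theorem 9). Any common modulus of continuity on a compact domain suffices. In particular, Gaussian noise is asymptotically least favorable among all noise laws of the same variance, including the constant.

### A. Related Work

Le Cam equivalence of (1) and (2) is due to Brown and Low [2]. It was extended to random designs [3], several variables [4], non-Gaussian noise [7], and recently additive models [8]. It is known to fail at low smoothness [9], [10]. Theorem 1 differs from those counterexamples because the class is small. Its metric entropy has the order of that of a Sobolev ball of smoothness $(d+3)/2$ [11].

Equality of minimax *constants* has been proved directly for particular classes, notably Sobolev and Besov balls [12]–[14]. For general bounded convex classes, entropy characterizations identify the risks only up to constant factors [15]–[17]. To our knowledge, the equality of constants for general classes and the conversions in Section IV are new.

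Our proofs adapt several known ideas.

- The product in Theorem 3 appears in McLeish's proof of the martingale central limit theorem [18]. It reflects the Fock space structure shared by Gaussian and Poisson chaos [19]. Its polynomial cases correspond to the Hermite and factorial moment estimators used for functionals [20], [21].
- Theorem 8 and Lemma 10 use Lindeberg's replacement method, which was applied to mutual information in [22]. Lemma 10 also uses the I-MMSE identity [23] and a weak-signal expansion of the type in [24].
- Localization by sample splitting is standard in equivalence theory [25]. Comparison of experiments through problems with $k$ actions is treated in [26].

### B. Roadmap

Section II fixes notation. Section III shows that Le Cam equivalence fails for shallow ReLU networks. Section IV transfers estimators between the models. Section V compares minimax risks and returns to $\mathcal RBV^2$. The longer proofs are in the appendices.

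## II. Preliminaries & Notation

Let $(\Omega,P)$ be a probability space for which $H=L^2(\Omega;P)$ is separable, and fix an orthonormal basis $(e_j)$. We write $\|\cdot\|$ for Hilbert norms and $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega;P)$. A class is *uniformly precompact* if it is precompact in $\|\cdot\|_\infty$. The letter $\mathcal H$ denotes any separable Hilbert space. Estimators may be randomized and may depend on $P$, the class, and the noise assumptions. We write $a\lesssim b$ for $a\le Cb$ with a constant $C$.

In (2) the pairs $(x_n,y_n)$ are i.i.d. We consider two kinds of noise.

- *Unknown noise.* The set $\mathcal N_\sigma$ consists of all conditional laws with $\mathbb E[\varepsilon\mid x]=0$ and $\mathbb E[\varepsilon^2\mid x]\le\sigma^2$.
- *Regular noise.* Here $\varepsilon$ is independent of $x$ and has mean zero and finite variance. It has a known, absolutely continuous density $q$ such that
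$$J:=\int (q')^2/q<\infty,\qquad \limsup_{s\to0}s^{-2}\,\mathrm{KL}(q(\cdot-s)\,\|\,q)\le J/2.$$
Examples are Laplace noise and Gaussian noise. For the latter, $J=\sigma^{-2}$.

The minimax risk $\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2$ is denoted by $\mathsf W_t(\mathcal F)$ in (1) and by $\mathsf R_N^q(\mathcal F)$ in (2) with regular noise. We write $\mathsf R^\star_N(\mathcal F)$ when the supremum also runs over $\mathcal N_\sigma$.

We use two standard facts. First, an observation of precision $t_1+t_2$ can be split, by randomization, into independent observations of precisions $t_1$ and $t_2$.

Second, suppose the laws of the data are dominated by a probability measure $\mu$. Suppose the loss is the squared distance to a bounded target in $\mathcal H$, or is bounded with finitely many actions. Then, for every real function $r$ of the parameter $\vartheta$,
$$\min_S\sup_\vartheta\,[\mathrm{Risk}(S,\vartheta)-r(\vartheta)]=\sup_\pi\min_S\int[\mathrm{Risk}(S,\vartheta)-r(\vartheta)]\,d\pi,\tag{3}$$
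where $\pi$ runs over finitely supported priors. Indeed, the rules $S$ may be taken to be maps into a closed ball or a probability simplex. They form a weakly compact convex subset of $L^2(\mu)$ on which each risk is convex and norm-continuous, so Fan's minimax theorem [27] applies.

Finally, let $\mathbb B^d$ be the unit ball of $\mathbb R^d$ and let $\rho(u)=\max\{0,u\}$. By [1], $\mathcal RBV^2(\mathbb B^d)$ consists of the functions
$$f(x)=\int_{\mathbb S^{d-1}\times[-1,1]}\rho(w^\top x-b)\,d\mu(w,b)+c^\top x+c_0,$$
and its norm is equivalent to the infimum of $\|\mu\|_{\mathcal M}+|c|+|c_0|$ over such representations. Let $\mathcal B_d$ be a ball of fixed positive radius about zero in this space, with $P$ uniform on $\mathbb B^d$. The class $\mathcal B_d$ is convex, uniformly bounded, and uniformly Lipschitz.

## III. Le Cam Equivalence and $\mathcal RBV^2(\Omega)$

Let $\mathbb P_f^n$ be the law of $n$ samples with $N(0,\sigma^2)$ noise, and let $\mathbb W_{f,t}$ be the law of $Y_t$. The *deficiency* of regression relative to white noise is
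$$\mathfrak d(n,t)=\inf_K\sup_{f\in\mathcal B_d}\|K\mathbb P_f^n-\mathbb W_{f,t}\|_{\mathrm{TV}},$$
where $K$ runs over Markov kernels. Le Cam equivalence requires $\mathfrak d(N,N/\sigma^2)\to0$.

**Theorem 1.** *If $d\ge3$, then $\liminf_{N\to\infty}\mathfrak d(AN,N/\sigma^2)>0$ for every integer $A\ge1$.*

The proof is in Appendix A. It uses the problem of guessing the sign of a faint ridge function on each of about $N^{d/3}$ small cubes. White noise carries a little information about every cube, whereas the samples miss most of them.

The linear lower bound of [1] is unaffected, because the step it needs can be proved directly.

**Proposition 2.** *Suppose the noise is $N(0,\sigma^2)$. Let $\hat f=\sum_ny_nk_n$, where each $k_n\in H$ may depend on all design points. Some linear function of $Y_{N/\sigma^2}$ has no larger risk than $\hat f$ at every $f\in H$.*

*Proof.* The risk of $\hat f$ is $\mathbb E\|\sum_nf(x_n)k_n-f\|^2+\sigma^2\sum_n\mathbb E\|k_n\|^2$, and we may assume the last sum is finite. Put $B_ng=\mathbb E[g(x_n)k_n]$ and $B=\sum_nB_n$. Bessel's inequality gives $\|B_n\|_{\rm HS}^2\le\mathbb E\|k_n\|^2$, so $\|B\|_{\rm HS}^2\le N\sum_n\mathbb E\|k_n\|^2$. The estimator $BY_{N/\sigma^2}$ has risk $\|Bf-f\|^2+\sigma^2\|B\|_{\rm HS}^2/N$. Jensen's inequality completes the proof. ∎

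## IV. Transferring Estimators Between the Models

### A. From White Noise to Samples

Theorem 1 rules out simulating the white noise data. We instead convert the estimator, by a linear operation that need not preserve positivity.

Fix $N,v>0$ and put $t=N/v$. Let $T:\mathbb R^m\to\mathcal H$ be bounded and measurable, regarded as a function of $(Y_t(e_1),\dots,Y_t(e_m))$. Its mean is the smooth function
$$Q(\theta)=\mathbb E\,T(\theta+t^{-1/2}Z),\qquad Z\sim N(0,I_m).$$
Take $M$ samples, where $M$ is an independent Poisson variable with mean $N$. Put $V_n=y_n(e_1(x_n),\dots,e_m(x_n))^\top$ and define
$$\widehat T=\Big[\prod_{n=1}^M\big(1+N^{-1}V_n^\top\nabla\big)Q\Big](0).\tag{4}$$

**Theorem 3.** *Suppose $\mathbb E[y\mid x]=f(x)$ and $\mathbb E[y^2\mid x]\le v$. Then $\mathbb E\widehat T=\mathbb E_fT$, and*
$$\mathbb E\|\widehat T-z\|^2\le\mathbb E_f\|T-z\|^2\qquad\text{for every }z\in\mathcal H.$$

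*Proof.* The map $T\mapsto\widehat T$ is linear and fixes constants. Working coordinatewise, we may therefore take $T$ scalar and $z=0$. Put $\theta=\mathbb EV_1=(\langle f,e_j\rangle)_{j\le m}$ and $\Sigma=\mathbb EV_1V_1^\top$. Orthonormality gives $\Sigma\preceq vI$.

For $T_\omega(u)=\exp(i\omega^\top u+|\omega|^2/(2t))$, formula (4) gives $\widehat T_\omega=\prod_n(1+i\omega^\top V_n/N)$. For integrable $g$ we have $\mathbb E\prod_{n\le M}g(V_n)=\exp(N(\mathbb Eg(V_1)-1))$. Hence $\mathbb E\widehat T_\omega=e^{i\omega^\top\theta}=\mathbb E_fT_\omega$, and
$$\mathbb E\,\widehat T_\omega\overline{\widehat T_{\omega'}}=e^{i(\omega-\omega')^\top\theta+\omega^\top\Sigma\omega'/N},\qquad 
\mathbb E_f\,T_\omega\overline{T_{\omega'}}=e^{i(\omega-\omega')^\top\theta+v\,\omega^\top\omega'/N}.$$
The second kernel minus the first equals the first multiplied by $\exp(\omega^\top(vI-\Sigma)\omega'/N)-1$. By the Schur product theorem, this difference is positive semidefinite. This proves both claims for trigonometric polynomials.

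Let $\gamma_\theta=N(\theta,I/t)$. Choose trigonometric polynomials $T_j\to T$ in $L^2(\gamma_0+\gamma_\theta)$. Each derivative of $Q$ at zero is the $L^2(\gamma_0)$ inner product of $T$ with a polynomial, so $\widehat T_j\to\widehat T$ for every sample. By the case already proved, $(\widehat T_j)$ is Cauchy in mean square. Both claims pass to the limit. ∎

### B. From Samples to White Noise

The reverse conversion uses labels that take two values.

**Theorem 4.** *Let $0<\beta<\sigma$, and let $S$ be a bounded $\mathcal H$-valued function of $N$ samples with labels in $\{-\sigma,\sigma\}$. There is an estimator $\check S$, based on white noise of precision $N/(\sigma^2-\beta^2)$, with the following property. Whenever $\|f\|_\infty\le\beta$ and $\mathbb E[y\mid x]=f(x)$, we have $\mathbb E_f\check S=\mathbb E_fS$ and*
$$\mathbb E_f\|\check S-z\|^2\le\mathbb E_f\|S-z\|^2\qquad\text{for every }z\in\mathcal H.$$

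*Proof.* Split the observation into $N$ independent copies $Y$ of precision $1/(\sigma^2-\beta^2)$. A square-integrable function of one sample has the form $h(x,y)=a(x)+yb(x)$ with $a,b\in H$. Define $\Lambda h=\int a\,dP+Y(b)$. This map fixes constants and preserves means. Moreover,
$$\mathbb E_f(\Lambda h)^2=\Big(\int(a+bf)\,dP\Big)^2+(\sigma^2-\beta^2)\|b\|^2\le\int\big[(a+bf)^2+(\sigma^2-f^2)b^2\big]dP=\mathbb E_fh^2.$$
Thus $\Lambda^{\otimes N}$ is a mean-preserving contraction between the two $L^2$ spaces, for every admissible $f$.

For scalar $S$, choose finite sums of product functions $S_j$ that converge to $S$ in mean square under $f=0$. The likelihood ratio of the sample is at most $2^N$, so they converge under every admissible $f$. Hence $\Lambda^{\otimes N}S_j$ converges in mean square under every such $f$. The white noise laws are mutually absolutely continuous, so the limit $\check S$ does not depend on $f$. For general $\mathcal H$, apply this to each coordinate. ∎

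### C. Equivalence of Risk Functions

The two conversions lose little when $\|f\|_\infty$ is small. A preliminary estimate reduces the general case to this one.

**Lemma 5.** *Let $\mathcal F$ be uniformly precompact and $\beta>0$. There are constants $c,C>0$ and estimators $\hat g$, taking values in a fixed finite subset of $\mathcal F$, such that*
$$\Pr(\|\hat g-f\|_\infty>\beta)\le Ce^{-cn}\qquad\text{for all }f\in\mathcal F.$$
*This holds with $n$ samples, uniformly over $\mathcal N_\sigma$, and with white noise of precision $n$.*

**Theorem 6.** *Let $\mathcal F$ be uniformly precompact and $0<\eta<1$. There are $c,C>0$, depending only on $(\mathcal F,P,\sigma,\eta)$, such that the following hold for every $N$ and every map $\tau$ from $\mathcal F$ to the unit ball of $\mathcal H$.*

*(a) For every estimator $T$ based on white noise of precision $(1-\eta)N/\sigma^2$, there is an estimator $S$ based on $N$ samples such that*
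$$\sup_{\mathcal N_\sigma}\mathbb E_f\|S-\tau(f)\|^2\le\mathbb E_f\|T-\tau(f)\|^2+Ce^{-cN}\qquad\text{for all }f\in\mathcal F.$$

*(b) For every estimator $S$ based on $N$ samples, there is an estimator $T$ based on white noise of precision $(1+\eta)N/\sigma^2$ such that*
$$\mathbb E_f\|T-\tau(f)\|^2\le\sup_{\mathcal N_\sigma}\mathbb E_f\|S-\tau(f)\|^2+Ce^{-cN}\qquad\text{for all }f\in\mathcal F.$$

Both results are proved in Appendix B.

**Remark 7.** The estimand $\tau$ need not be linear or continuous. After scaling, it may be $f$, a derivative, a point value, or a norm of $f$, provided it is bounded on $\mathcal F$. The inequalities hold at each $f$, so they transfer oracle inequalities and adaptive bounds as well as minimax bounds.

The next theorem treats other losses, including those of hypothesis testing. Let $\mathcal N_\sigma^4\subset\mathcal N_\sigma$ consist of the laws with $\mathbb E[\varepsilon^4\mid x]\le3\sigma^4$. This set contains Gaussian noise.

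**Theorem 8.** *Let $\mathcal F$ be uniformly precompact, $k\ge2$, and $0<\eta<1$. For all sufficiently large $N$, both parts of Theorem 6 hold for every loss $\ell:\mathcal F\times\{1,\dots,k\}\to[0,1]$ in place of squared error, with $\mathcal N_\sigma^4$ in place of $\mathcal N_\sigma$ and $\eta$ in place of $Ce^{-cN}$.*

The proof is in Appendix C. The counterexample of Theorem 1 escapes this result because its number of actions grows with $N$.

## V. Equality of Minimax Risks

We now state the main result. Recall that $\mathcal F$ is *star-shaped* if some $f_*\in\mathcal F$ is joined to every element of $\mathcal F$ by a segment in $\mathcal F$.

**Theorem 9.** *Let $\mathcal F$ be uniformly precompact and star-shaped (for example, convex), with at least two elements. Then, for every regular noise density $q$ and every $\sigma>0$,*
$$\lim_{N\to\infty}\frac{\mathsf R_N^q(\mathcal F)}{\mathsf W_{JN}(\mathcal F)}=1,\qquad\lim_{N\to\infty}\frac{\mathsf R_N^\star(\mathcal F)}{\mathsf W_{N/\sigma^2}(\mathcal F)}=1.$$

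The first limit does not follow from Theorem 6, whose lower bound chooses the noise law. For a fixed law we compare Bayes risks instead. Given a prior on $f$, let
$$m(n,t)=\mathbb E\big\|f-\mathbb E[f\mid n\text{ samples and }Y_t]\big\|^2,$$
where the samples and $Y_t$ are independent given $f$.

**Lemma 10.** *Let $q$ be regular and $0<\eta<1$. There is $\beta=\beta(q,\eta)>0$ such that, for every finitely supported prior on an $L^\infty$ ball of radius $\beta$ and every $N\ge4/\eta$,*
$$(1-\eta)\,m\big(0,(1+\eta)JN\big)\le m(N,0)\le(1+\eta)\,m\big(0,(1-\eta)JN\big).$$
*For Gaussian noise one may take $\beta=c\sigma\eta$ with an absolute constant $c>0$.*

The proof is in Appendix D.

*Proof of Theorem 9.* Translate so that $f_*=0$. For $0<s\le1$ we have $s\mathcal F\subset\mathcal F$, and therefore
$$\mathsf W_{t/s^2}(\mathcal F)\ge\mathsf W_{t/s^2}(s\mathcal F)=s^2\,\mathsf W_t(\mathcal F).$$
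Thus $\mathsf W_t$ is nonincreasing and $t\,\mathsf W_t$ is nondecreasing. Also $\mathsf W_1>0$, since distinct elements of $\mathcal F$ have mutually absolutely continuous laws. It follows that $\mathsf W_t\gtrsim1/t$ for $t\ge1$. It also follows that multiplying $t$ by $1+O(\eta)$ multiplies $\mathsf W_t$ by $1+O(\eta)$. The second limit now follows from Theorem 6, with $\tau(f)$ a fixed multiple of $f$, by letting $N\to\infty$ and then $\eta\to0$.

For the first limit, take $\beta$ from Lemma 10. For each possible value $g$ of the estimator in Lemma 5, put $\mathcal F_g=\{f\in\mathcal F:\|f-g\|_\infty\le\beta\}$. By (3), the inequalities of Lemma 10 hold for the minimax risks over each $\mathcal F_g$.

In either model, the risk over $\mathcal F$ is at least the largest risk over the $\mathcal F_g$. Conversely, we may spend part of the data on $\hat g$ and apply a bounded minimax estimator for $\mathcal F_{\hat g}$ to the rest. We spend precision $\eta JN$ in white noise and $\lceil\eta N\rceil$ samples in regression. With $n=N-\lceil\eta N\rceil$ and $N$ large, this gives
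$$(1-\eta)\mathsf W_{(1+2\eta)JN}(\mathcal F)-Cp_N\le\mathsf R_N^q(\mathcal F)\le(1+\eta)\mathsf W_{(1-\eta)Jn}(\mathcal F)+Cp_N.\tag{5}$$
Here $p_N$ bounds the failure probability of $\hat g$, and $C$ depends only on $\sup_{\mathcal F}\|f\|$. Since $p_N$ is exponentially small, the first limit follows in the same way as the second. ∎

**Remark 11.** Uniform precompactness cannot be replaced by uniform boundedness and compactness in $L^2$. Let $M_j=2^{2^j}$. Let $P$ have a block of $M_j$ atoms of mass $M_j^{-2}$ for each $j\ge1$, and one further atom carrying the remaining mass. Take $\mathcal F=\{f:|f|\le L\}$, standard Gaussian noise, and $N=M_j^2$. In white noise, projecting onto the extra atom and the first $j$ blocks has risk at most $(1+o(1))/M_j$. In regression, put independent values $\pm L$ on block $j$. The unsampled atoms alone force a risk of at least $L^2(1-1/N)^N/M_j$. The upper limit of the ratio is thus at least $L^2/e$.

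**Remark 12.** For a fixed noise law, the equivalence cannot extend to all estimands. With Gaussian noise of known variance, $N^{-1}\sum_ny_n^2-\sigma^2$ estimates $\|f\|^2$ with risk $O(1/N)$ on every bounded class. In univariate white noise this is impossible for smoothness below $1/4$; see [9]. So the supremum over noise laws in Theorem 6(b) cannot be dropped.

### A. Shallow ReLU Networks

For $\mathcal RBV^2$ the convergence has a polynomial rate, including in the dimensions where Le Cam equivalence fails.

**Corollary 13.** *For every $d\ge1$ and $q=N(0,\sigma^2)$,*
$$\frac{\mathsf R_N^q(\mathcal B_d)}{\mathsf W_{N/\sigma^2}(\mathcal B_d)}=1+O\Big(\Big(\frac{\log N}{N}\Big)^{\frac1{d+3}}\Big),\qquad\frac{\mathsf R_N^\star(\mathcal B_d)}{\mathsf R_N^q(\mathcal B_d)}\to1.$$

*Proof.* The second claim follows from Theorem 9. For the first, take $\beta=c\sigma\eta$ and use an explicit $\hat g$ in (5). Partition $\mathbb B^d$ into $O(\eta^{-d})$ cells of measure $\gtrsim\eta^d$ on which every $f\in\mathcal B_d$ oscillates by at most $\beta/3$. The Voronoi cells of a maximal separated set have these properties. Let $\hat g$ be the cellwise average of the data, clipped to the uniform bound of the class and rounded to a grid of mesh $\beta/3$.

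Binomial and Gaussian tail bounds give $p_N\lesssim\eta^{-d}\exp(-c'N\eta^{d+3})$ in both models. Choose $\eta=(C'\log N/N)^{1/(d+3)}$ with $C'$ large enough that $p_N\lesssim N^{-2}$. The claim follows from (5) and the monotonicity of $\mathsf W_t$ and $t\,\mathsf W_t$. ∎

## VI. Conclusion

In dimension three and higher, regression samples cannot simulate white noise over the function space of shallow ReLU networks. Nevertheless, the white noise model gives the correct minimax risk there, including the constant, and it does so on every uniformly precompact convex class. With unknown noise it also gives the correct risk functions for all bounded quadratic estimation problems and for decisions with a fixed number of actions.

Several questions remain open. Our results concern random designs with known $P$, and we have not determined the cost of estimating $P$. Formula (4) is explicit, but we do not know for which estimators it can be evaluated in polynomial time. We also do not know whether Theorem 9 has a general analogue for $L^p$ losses with $p\ne2$.

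## Appendix A: Proof of Theorem 1

Rescaling the ball, we take $\sigma=1$. Implicit constants may depend on $d$, $A$, and the radius. They do not depend on the constants $r\in(0,1]$ and $L\ge1$, which are chosen at the end. Put
$$h=(r^2/N)^{1/3},\qquad\delta=h^{3/2}=r/\sqrt N,$$
and let $N$ be large, so that in particular $h\le r$.

*The prior.* Let $\psi=\varphi^{(d)}$ for a nonzero $\varphi\in C_c^\infty(-1,1)$. Let $\pi$ be the law of
$$f(x)=\pm h\,\psi\big((w^\top x-b)/h\big),$$
where the sign, $w\in\mathbb S^{d-1}$, and $b\in[-2,2]$ are independent and uniform. We have
$$f(x)=\pm\int h^{-1}\psi''\big((b'-b)/h\big)\rho(w^\top x-b')\,db'.$$
Only $|b'|\le3$ contributes, and neurons with $|b'|>1$ are affine on $\mathbb B^d$. Hence $f\in\mathcal B_d$ if $\varphi$ is scaled by a small constant. Also $\|f\|\lesssim\delta$, since $f$ is supported on a slab of width $2h$.

Let $\chi(s)=\int\psi(u+s)\psi(u)\,du$ and $\kappa(z)=\mathbb E_w\chi(w^\top z)$. Integrating over $b$ gives
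$$\mathbb E_\pi f(x)f(x')=\tfrac14\delta^2\kappa\big((x-x')/h\big),\qquad x,x'\in\mathbb B^d.\tag{6}$$
The function $\kappa$ is continuous and $\kappa(0)>0$. The function $\chi$ is the $2d$-th derivative of a smooth function supported in $[-2,2]$, and the density of $w_1$ is smooth on $[-1/2,1/2]$. Integrating by parts $2d$ times gives $|\kappa(z)|\lesssim|z|^{-2d-1}$ for $|z|\ge4$. Thus $\kappa\in L^1(\mathbb R^d)$.

*The decision problem.* Let $D_1,\dots,D_K$ be the cubes contained in $\mathbb B^d$ from a grid of mesh $c_0h$. Each has probability $p\asymp h^d$, and $Kp\ge1/2$. Put $\theta_i=\langle f,\mathbf 1_{D_i}\rangle/\sqrt p$. Then $|\theta|\le\|f\|\lesssim\delta$. If $c_0$ is a small constant, (6) gives $\mathbb E_\pi|\theta|^2\gtrsim\delta^2$.

For $a\in\{\pm1\}^K\cup\{0\}$, let $u(f,a)=a^\top\theta/\delta$, and let $u_L$ be $u$ clipped to $[-L,L]$. Call $a$ *allowed* if $\mathbb E_\pi(u-u_L)^2\le1/L$. The problem is to choose an allowed $a$ that maximizes the expected value of $u_L$.

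*Linearization.* In either model, write the likelihood ratio of $f$ against zero as $1+s_f+R_f$. Here $s_f=NY_N(f)$ in white noise and $s_f=\sum_{n\le AN}y_nf(x_n)$ in regression. Then $\mathbb E_0s_f^2\lesssim r^2$. The value of $\mathbb E_0R_f^2$ in the two models is
$$e^{N\|f\|^2}-1-N\|f\|^2\qquad\text{and}\qquad\Big(\int e^{f^2}dP\Big)^{AN}-1-AN\|f\|^2.$$
Since $\|f\|_\infty\lesssim h\le r$, both are $O(r^4)$. The random sign gives $\mathbb E_\pi u_L(f,a)=0$ for every $a$. By Cauchy–Schwarz, every rule with allowed values therefore satisfies
$$\mathbb E_\pi\mathbb E_f\,u_L=\mathbb E_\pi\mathbb E_0[u\,s_f]+O\big(rL^{-1/2}+Lr^2\big).\tag{7}$$

*Regression.* By (6) and the integrability of $\kappa$, for every $a$ and $x$,
$$|\mathbb E_\pi[u(f,a)f(x)]|\lesssim\frac{\delta^2h^d}{\delta\sqrt p}\lesssim\delta h^{d/2}\le\delta^2.$$
The last step uses $d\ge3$. Summing over the samples, the main term in (7) is $O(N\delta^2)=O(r^2)$ for every rule.

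*White noise.* Take $a_i=\operatorname{sign}Y_N(\mathbf 1_{D_i})$. Under $f=0$ these are independent uniform signs, and
$$\mathbb E_\pi\mathbb E_0[u\,s_f]=\mathbb E|Z|\,\sqrt N\;\mathbb E_\pi|\theta|^2/\delta\gtrsim r,\qquad Z\sim N(0,1).$$
Moreover $\mathbb E_0u^4\le3|\theta|^4/\delta^4\lesssim1$. Since $(u-u_L)^2\le u^4/L^2$, Markov's inequality shows that $a$ fails to be allowed with probability $O(1/L)$ under $f=0$. Replace $a$ by zero on that event. As $s_f$ is Gaussian, Hölder's inequality shows that the main term changes by $O(rL^{-1/2})$.

The best white noise utility thus exceeds the best regression utility by at least $cr-C(rL^{-1/2}+Lr^2)$. Choose $L$ large and then $r$ small, so that this is at least $cr/2$. Since $|u_L|\le L$, the difference is at most $2L\,\mathfrak d(AN,N)$. Hence $\mathfrak d(AN,N)\ge cr/(4L)$ for all large $N$. ∎

## Appendix B: Proofs of Lemma 5 and Theorem 6

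*Proof of Lemma 5.* The closure of $\mathcal F$ in $L^\infty$ is compact and embeds continuously and injectively in $H$. Hence there is $r>0$ such that $\|f-g\|\le r$ implies $\|f-g\|_\infty\le\beta$ for $f,g\in\mathcal F$. Let $\Pi_m$ be the projection onto the span of $e_1,\dots,e_m$. Choose $m$ with $\sup_{\mathcal F}\|f-\Pi_mf\|\le r/10$, and choose a finite $r/10$-net in $\mathcal F$ for the norm of $H$.

Each of the $m$ coefficients of $f$ can be estimated within $r/(10\sqrt m)$ with exponentially small failure probability. In white noise, use the observed coefficient. In regression, the variables $y_ne_j(x_n)$ have the correct mean and uniformly bounded variance. Average them over blocks of a fixed size, large enough that each average succeeds with probability at least $3/4$, and take the median.

On the event of success we obtain $\tilde f$ with $\|\tilde f-f\|\le r/5$. The net point $\hat g$ nearest to $\tilde f$ then satisfies $\|\hat g-f\|\le r/2$. ∎

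*Proof of Theorem 6.* We project all estimators onto the unit ball of $\mathcal H$, both before and after conversion. This does not increase the loss and bounds it by 4. We may also average over any internal randomization.

(a) First make $T$ depend on finitely many coordinates. Replace the coordinates beyond the $m$th by fresh noise and average over that noise. By Jensen's inequality, the risk at $f$ increases by at most
$$4\|\mathbb W_{f,t}-\mathbb W_{\Pi_mf,t}\|_{\rm TV}\le4\sqrt t\,\|f-\Pi_mf\|.$$
For large $m$, this is at most $e^{-N}$ uniformly on $\mathcal F$.

Put $N'=(1-\eta/2)N$, and define $\beta>0$ by $N'/(\sigma^2+\beta^2)=(1-\eta)N/\sigma^2$. This $\beta$ does not depend on $N$. Compute $\hat g$ from $\lfloor\eta N/4\rfloor$ samples. Draw a Poisson variable $M$ with mean $N'$. If $M$ exceeds the number of remaining samples, output zero. This event has exponentially small probability.

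Otherwise, apply (4), with $N'$ in place of $N$, to the estimator $Y\mapsto T(Y+\hat g)$ and the labels $y_n-\hat g(x_n)$. When $\|\hat g-f\|_\infty\le\beta$, these labels have conditional mean $f-\hat g$ and conditional second moment at most $\sigma^2+\beta^2$. Theorem 3 with $z=\tau(f)$ gives the claim.

(b) Compute $\hat g$ using precision $\eta N/(2\sigma^2)$, with $\beta$ defined by $\sigma^2/(\sigma^2-\beta^2)=1+\eta/2$. Use the remaining precision to apply Theorem 4 to the observation minus $\hat g$ and the function
$$(x_n,y_n)_n\mapsto S\big((x_n,\hat g(x_n)+y_n)_n\big).$$
Suppose $\|\hat g-f\|_\infty\le\beta$. Conditionally on $\hat g$, the resulting risk is at most that of $S$ under labels $\hat g(x)\pm\sigma$ with mean $f(x)$. Their conditional variance is $\sigma^2-(f-\hat g)^2$, so this noise law belongs to $\mathcal N_\sigma$. Lemma 5 bounds the contribution of the complementary event. ∎

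## Appendix C: Proof of Theorem 8

Take $\sigma=1$. As in Appendix B, we subtract a preliminary estimate and reduce to $\|f\|_\infty\le\beta$, where $\beta$ will depend only on $k$ and $\eta$.

For (a), use a Poisson sample of mean $(1-\eta/2)N$. Round each label randomly and without bias to a neighboring point of $\beta\mathbb Z$. The model is then dominated, and
$$\mathbb E[y\mid x]=f(x),\qquad\mathbb E[y^2\mid x]\le1+2\beta^2,\qquad\mathbb E[|y|^3\mid x]\le C.\tag{8}$$
For (b), use labels $\pm1$, whose noise law lies in $\mathcal N_1^4$ for small $\beta$. Run the given rule on the first $N$ points of a Poisson sample of mean $(1+\eta/4)N$. All these reductions have exponentially small cost. By (3), it remains to compare Bayes risks, within $\eta/2$, for finitely supported priors on the pair consisting of $f$ and the noise law.

Let $u=(1-\ell(f,j))_{j\le k}$ and $U=\mathbb E[u\mid\text{data}]$. The Bayes risk is $1-\mathbb E\max_jU_j$. Fix $\lambda$ so large that
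$$\Phi(U)=\lambda^{-1}\log\sum_je^{\lambda U_j}+\lambda^{-1}|U|^2$$
is within $\eta/4$ of $\max_jU_j$ on $[0,1]^k$. This function is strongly convex and has bounded second and third derivatives. Constants below depend only on $k$ and $\eta$.

Let $G(a,t)=\mathbb E\Phi(U)$ when the data consist of $Y_t$ and a Poisson sample of mean $a$. Put
$$c(x)=\operatorname{Cov}(u,f(x)\mid\text{data}),\qquad\Gamma=\nabla^2\Phi(U).$$
Then $|c(x)|\le\sqrt k\,\beta$. Realize $tY_t$ as a Brownian motion with drift $f$ on the span of the prior's support. The filtering equation [28] says that $U$ is a continuous martingale in $t$ with quadratic variation $(\int cc^\top dP)\,dt$. Itô's formula gives
$$\partial_tG=\tfrac12\,\mathbb E\int c^\top\Gamma c\,dP.$$

Let $\Delta$ be the change in $U$ caused by one more sample $(x,y)$. It has conditional mean zero, so differentiating the Poisson weights gives
$$\partial_aG=\mathbb E\,B(\Delta),\qquad B(\Delta):=\Phi(U+\Delta)-\Phi(U)-\nabla\Phi(U)^\top\Delta.$$
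Both partial derivatives are continuous, by dominated convergence.

For $\zeta\in\mathbb R^k$, strong convexity shows that the maximizer of $\zeta^\top\Delta-B(\Delta)$ has norm $O(|\zeta|)$. Taylor's formula at that point yields, for all $\Delta$,
$$B(\Delta)\ge\zeta^\top\Delta-\tfrac12\zeta^\top\Gamma^{-1}\zeta-C|\zeta|^3.$$
Take $\zeta=y\,\Gamma c(x)$. The tower property gives $\mathbb E[y\Delta\mid x,\text{data}]=c(x)$. Using (8) and $|c|^3\le C\beta\,c^\top\Gamma c$, we obtain $\partial_aG\ge(1-C\beta)\partial_tG$. Integrating along a line segment gives
$$G(a,0)\ge G\big(0,(1-C\beta)a\big).$$
For small $\beta$, this proves (a).

For labels $\pm1$, let $\bar f$ be the posterior mean of $f$. Bayes' formula gives $\Delta=y\,c(x)/(1+y\bar f(x))$. Hence $B(\Delta)\le\frac12(1+C\beta)c(x)^\top\Gamma c(x)$, and $\partial_aG\le(1+C\beta)\partial_tG$. It follows that $G(a,0)\le G(0,(1+C\beta)a)$. For small $\beta$, this proves (b). ∎

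## Appendix D: Proof of Lemma 10

We use the following result, where $I$ denotes mutual information in nats.

**Proposition 14** ([23]). *If $\theta$ is a square-integrable random vector and $Z$ is an independent standard Gaussian vector, then*
$$\frac{d}{dt}I(\theta;\sqrt t\,\theta+Z)=\tfrac12\,\mathbb E\big|\theta-\mathbb E[\theta\mid\sqrt t\,\theta+Z]\big|^2.$$

We also use two elementary bounds. Mutual information is the average divergence of the conditional law of the data from its marginal law, and it is at most the average divergence from any other fixed law. Furthermore,
$$\mathrm{KL}(\mu\|\nu)\ge\mathbb E_\mu g-\log\mathbb E_\nu e^g.\tag{9}$$

*Step 1: one white noise observation.* Consider a prior as in the lemma, and put $V=\mathbb E\|f-\mathbb Ef\|^2$. We claim that
$$\tfrac t2(1-t\beta^2)V\le I(f;Y_t)\le\tfrac t2V.\tag{10}$$
Translate so that $\mathbb Ef=0$. Comparison with the law of pure noise gives the upper bound. For the lower bound, fix $f$ and use $g=tY_t(f)$ in (9). If $f'$ is an independent draw from the prior, the right side of (9) is
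$$\tfrac t2\|f\|^2-\log\mathbb E_{f'}e^{t\langle f,f'\rangle}.$$
The variable $\langle f,f'\rangle$ has mean zero and lies in an interval of length $2\beta\|f\|$. By Hoeffding's lemma, the logarithm is at most $t^2\beta^2\|f\|^2/2$. Averaging over $f$ proves (10).

*Step 2: one sample.* Let $\theta$ be a centered scalar variable with $|\theta|\le2\beta$. We claim that, uniformly over its law,
$$I(\theta;\theta+\varepsilon)=\big(J/2+o(1)\big)\mathbb E\theta^2\qquad\text{as }\beta\to0.\tag{11}$$
The upper bound follows by comparison with $q$ and the definition of regular noise. For the lower bound, fix $\psi\in C_c^\infty(\mathbb R)$ and use $g=\theta\psi$ in (9). Let $y'$ have the marginal law of $\theta+\varepsilon$. For fixed $\theta$, Taylor's formula gives
$$\theta\,\mathbb E\psi(\theta+\varepsilon)=\theta\,\mathbb E\psi(\varepsilon)+\theta^2\,\mathbb E\psi'(\varepsilon)+O_\psi(\beta\theta^2),$$
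$$\log\mathbb Ee^{\theta\psi(y')}\le\theta\,\mathbb E\psi(y')+\tfrac12\theta^2\,\mathbb E\psi(\varepsilon)^2+O_\psi(\beta\theta^2).$$
The terms linear in $\theta$ vanish on averaging. Hence
$$I(\theta;\theta+\varepsilon)\ge\big(\mathbb E\psi'(\varepsilon)-\tfrac12\mathbb E\psi(\varepsilon)^2-O_\psi(\beta)\big)\mathbb E\theta^2.$$
As $\psi\to-q'/q$ in $L^2(q)$, integration by parts shows that $\mathbb E\psi'-\frac12\mathbb E\psi^2\to J/2$. This proves (11).

Now $I(f;(x,y))=\int I(f(x);f(x)+\varepsilon)\,dP(x)$ and $V=\int\operatorname{Var}f(x)\,dP(x)$. Put $\gamma=\eta^2/8$. By (10) and (11), for $\beta$ small in terms of $q$ and $\gamma$,
$$I(f;Y_{(1-\gamma)J})\le\tfrac12(1-\gamma)JV\le I(f;(x,y))\le I(f;Y_{(1+\gamma)J}).\tag{12}$$
For Gaussian noise, the scalar case of (10) replaces (11), and $\beta^2\le\gamma\sigma^2/4$ suffices.

*Step 3: replacing the samples.* Let $\mathcal I(n,t)$ be the information about $f$ in $n$ samples and $Y_t$. Every posterior is again finitely supported in the same ball, so (12) holds conditionally on any of these observations. The chain rule gives
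$$\mathcal I\big(n,t+(1-\gamma)J\big)\le\mathcal I(n+1,t)\le\mathcal I\big(n,t+(1+\gamma)J\big).$$
Iterating, we obtain
$$\mathcal I\big(0,t+(1-\gamma)Jn\big)\le\mathcal I(n,t)\le\mathcal I\big(0,t+(1+\gamma)Jn\big).\tag{13}$$

*Step 4: from information to risk.* Apply Proposition 14 on the span of the prior's support, conditionally on the samples. This gives $\partial_t\mathcal I(n,t)=m(n,t)/2$. The function $m$ is nonincreasing in both arguments. With $t=\eta JN$, (13) yields
$$\begin{aligned}\tfrac t2\,m(N,0)&\ge\mathcal I(N,t)-\mathcal I(N,0)\\&\ge\mathcal I\big(0,(1+\eta-\gamma)JN\big)-\mathcal I\big(0,(1+\gamma)JN\big)\\&\ge\tfrac12(\eta-2\gamma)JN\,m\big(0,(1+\eta)JN\big).\end{aligned}$$
Since $2\gamma/\eta\le\eta$, this is the lower bound.

For the upper bound, let $k=\lceil\eta N/2\rceil$. Apply the middle inequality of (12) to each of the last $k$ samples, and then use (13):
$$\begin{aligned}\tfrac12(1-\gamma)Jk\,m(N,0)&\le\mathcal I(N,0)-\mathcal I(N-k,0)\\&\le\mathcal I\big(0,(1+\gamma)JN\big)-\mathcal I\big(0,(1-\gamma)J(N-k)\big)\\&\le\tfrac J2\big(2\gamma N+(1-\gamma)k\big)\,m\big(0,(1-\gamma)J(N-k)\big).\end{aligned}$$
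For $N\ge4/\eta$ we have $k\le3\eta N/4$, so $(1-\gamma)(N-k)\ge(1-\eta)N$. Also $2\gamma N/((1-\gamma)k)\le8\gamma/\eta=\eta$. The upper bound follows. ∎

## References

[1] R. Parhi and R. D. Nowak, "Near-minimax optimal estimation with shallow ReLU neural networks," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[2] L. D. Brown and M. G. Low, "Asymptotic equivalence of nonparametric regression and white noise," *Ann. Statist.*, vol. 24, 1996.

[3] L. D. Brown, T. T. Cai, M. G. Low, and C.-H. Zhang, "Asymptotic equivalence theory for nonparametric regression with random design," *Ann. Statist.*, vol. 30, 2002.

[4] M. Reiß, "Asymptotic equivalence for nonparametric regression with multivariate and random design," *Ann. Statist.*, vol. 36, 2008.

[5] E. J. Candès, "Ridgelets: Estimating with ridge functions," *Ann. Statist.*, vol. 31, 2003.

[6] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Probl. Inf. Transm.*, vol. 16, 1980.

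[7] I. Grama and M. Nussbaum, "Asymptotic equivalence for nonparametric regression," *Math. Methods Statist.*, vol. 11, 2002.

[8] M. Jirak, A. Meister, and A. Rohde, "Asymptotic equivalence for nonparametric additive regression," arXiv:2602.10274, 2026.

[9] S. Efromovich and A. Samarov, "Asymptotic equivalence of nonparametric regression and white noise model has its limits," *Statist. Probab. Lett.*, vol. 28, 1996.

[10] L. D. Brown and C.-H. Zhang, "Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2," *Ann. Statist.*, vol. 26, 1998.

[11] J. W. Siegel and J. Xu, "Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks," *Found. Comput. Math.*, vol. 24, 2024.

[12] M. Nussbaum, "Spline smoothing in regression models and asymptotic efficiency in $L_2$," *Ann. Statist.*, vol. 13, 1985.

[13] S. Efromovich, "On nonparametric regression for iid observations in a general setting," *Ann. Statist.*, vol. 24, 1996.

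[14] D. L. Donoho and I. M. Johnstone, "Asymptotic minimaxity of wavelet estimators with sampled data," *Statist. Sinica*, vol. 9, 1999.

[15] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[16] M. Neykov, "On the minimax rate of the Gaussian sequence model under bounded convex constraints," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[17] A. Prasadan and M. Neykov, "Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints," arXiv preprint, 2024.

[18] D. L. McLeish, "Dependent central limit theorems and invariance principles," *Ann. Probab.*, vol. 2, 1974.

[19] G. Last and M. D. Penrose, "Poisson process Fock space representation, chaos expansion and covariance inequalities," *Probab. Theory Related Fields*, vol. 150, 2011.

[20] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

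[21] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[22] S. B. Korada and A. Montanari, "Applications of the Lindeberg principle in communications and statistical learning," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[23] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[24] V. V. Prelov and E. C. van der Meulen, "An asymptotic expression for the information and capacity of a multidimensional channel with weak input signals," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[25] M. Nussbaum, "Asymptotic equivalence of density estimation and Gaussian white noise," *Ann. Statist.*, vol. 24, 1996.

[26] E. Torgersen, *Comparison of Statistical Experiments*. Cambridge Univ. Press, 1991.

[27] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, vol. 39, 1953.

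[28] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed. Springer, 2001.
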